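# Size and Accuracy of Linear Constraints on Link Utilizations in the Uniform-Power Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Throughput maximization in wireless networks is commonly approached by replacing interference with linear inequalities on the link utilizations, fixed before the traffic is known. For the usual pairwise models, one inequality per link captures the capacity region up to a constant factor. In this article, we ask how well $m$ inequalities, chosen in the best possible way, can capture physical interference. We consider $n$ links in the plane with uniform power, path-loss exponent above 2, SINR threshold above 1, and arbitrary noise. Let $\Delta$ be the ratio of the largest to the smallest noise-adjusted link length. For $\Delta\le n^{O(1)}$ and $m\ge n^2$, we show that the best worst-case factor is $\Theta(1+\log\Delta/\log\log m)$. For unrestricted $\Delta$, one inequality per link achieves $O(\log n)$, while for $n\le m\le 2^{\sqrt n}$ some networks force a factor of $\Omega(\log n/\log\log\log m)$. With positive noise, the lower bounds hold even for links of nearly equal length on a line. They use no complexity assumption, and they do not cover formulations with auxiliary interference variables.

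**Index Terms**—Physical interference, capacity region, linear programming, lower bounds.

## 1 Introduction

A basic question in optimizing a wireless network is: which link utilizations can be realized by an interference-free schedule? The exact answer is a complicated polytope, the capacity region. Following Kumar et al. [17], many algorithms replace it by a short list of linear inequalities. They solve a flow problem subject to this list and then scale the solution down until it can be scheduled. We call the worst-case scaling factor the *gap* of the list. For pairwise interference, one inequality per link gives a gap of at most the network-interference degree, which is a constant in the usual geometric models.

Al-Ayyoub and Gupta [1] apply this approach to joint routing, channel assignment, and scheduling (the *JRCAS problem*) under physical interference. They propose two lists, one based on length classes and one with a weighted inequality for each link. The second is meant to have a gap that does not depend on power and noise. This raises a more general question: **how small a gap can any list of $m$ linear inequalities achieve?**

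To our knowledge, prior work does not answer this question. *Firstly*, the known upper bounds concern particular lists [1, 2, 5, 7] and do not say what further inequalities could gain. *Secondly*, the known lower bounds for physical interference concern particular algorithms [11, 14] or conflict graphs [12, 13]. They leave open whether a well-chosen polynomial-size list has a constant gap.

We address the question for $n$ links in the plane with uniform power, path-loss exponent $\gamma>2$, and SINR threshold $\beta>1$. The *spread* $\Delta$ is the ratio of the largest to the smallest link length, after an adjustment for noise (Section 2). Our main contributions are:

- For polynomially bounded spread and $m\ge n^2$ (Section 3), we show that the best worst-case gap is $\Theta(1+\log\Delta/\log\log m)$. In particular, it is $\Theta(\log n/\log\log n)$ when $\Delta=n^{\Theta(1)}$ and $m$ is polynomial. This improves on the $O(\log\Delta)$ gap of length classes, and no list of the same size does asymptotically better.
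- For arbitrary spread (Section 4), we give one inequality per link with gap $O(\log n)$, independent of power and noise. For $n\le m\le 2^{\sqrt n}$, we construct networks on which every list of $m$ inequalities has gap $\Omega(\log n/\log\log\log m)$.

These results have the following consequences for the JRCAS problem (Section 5).

- A single polynomial-size linear program (LP) gives a randomized $O(\min\{\log n,\ 1+\log\Delta/\log\log n\})$-approximation for multi-path routing with dynamic channel assignment.
- With positive noise, no polynomial-size list has a gap bounded in terms of $\beta$, $\gamma$, and the ratio of the longest link to the smallest node distance. Thus, the noise-independent scaling factor claimed in [1, Theorem 5] cannot be obtained from any such list.

## 2 Models, Problem Description, and Related Work

**Network Model.** A network is a set $E$ of $n$ directed links. Link $e$ has a sender $s_e$ and a receiver $r_e$ in the plane, at distance $\ell_e>0$. All senders use power $P$, and the noise is $N\ge0$. We assume $\gamma>2$ and $\beta>1$ throughout. Hidden constants depend only on $\gamma$. Logarithms are to base 2, and iterated logarithms are taken to be at least 1.

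**Interference Model.** A set $S\subseteq E$ is *feasible* if every $e\in S$ satisfies
$$P\ell_e^{-\gamma}\ \ge\ \beta\Big(N+\sum_{f\in S\setminus\{e\}}P\,|s_f-r_e|^{-\gamma}\Big).$$
We assume $P\ell_e^{-\gamma}>\beta N$ for every link. (A link with equality must transmit alone. One extra inequality handles all such links and adds at most 1 to the gap.) Define the *radius* of $e$ and the *affectance* of $f$ on $e$ by
$$\rho_e=\Big(\frac1{\beta\ell_e^{\gamma}}-\frac NP\Big)^{-1/\gamma},\qquad a(f,e)=\Big(\frac{\rho_e}{|s_f-r_e|}\Big)^{\gamma}. \tag{1}$$
Then $S$ is feasible if and only if $\sum_{f\in S\setminus\{e\}}a(f,e)\le1$ for all $e\in S$. We have $\rho_e>\ell_e$, so the links of a feasible set share no node.

The *spread* is $\Delta=\max_e\rho_e/\min_e\rho_e$. For $N=0$, it is the ratio of the longest to the shortest link. For $N>0$, the radius tends to infinity as the length approaches the *range* $(P/\beta N)^{1/\gamma}$. In both cases, every positive radius is attained by some length.

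**Definition 1:** (Capacity Region; Schedule Length.) The *capacity region* $\mathcal P$ is the convex hull of the indicator vectors $\mathbf 1_S$ of the feasible sets. The *schedule length* of $x\ge0$ is $\chi(x)=\min\{\lambda\ge0: x\in\lambda\mathcal P\}$. Since subsets of feasible sets are feasible, $\mathcal P$ is closed downward in the nonnegative orthant, and $\chi$ is monotone and subadditive. □

**Definition 2:** (Description; Gap.) A *description of size $m$* is a list of at most $m$ linear inequalities in the variables $(x_e)_{e\in E}$, all of which hold on $\mathcal P$. If $Q$ is its set of nonnegative solutions, its *gap* is $\sup_{x\in Q}\chi(x)$. □

**Problem Description.** We seek the smallest gap attainable with size $m$, in the worst case over networks. A description may depend on the network in any way, with no limit on computation. It may not depend on the traffic or use further variables.

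**Related Work.** Jain et al. [16] give an exact formulation of exponential size. Length classes were introduced by Goussevskaia et al. [10] and turned into LPs with ratio $O(\log\Delta)$ in [1, 5], given a margin against noise. Even et al. [7] treat general power assignments, also with a noise margin.

The ratio $O(\log n)$ is known for several SINR scheduling and flow problems, through repeated link selection [9], the ellipsoid method [18], and an explicit LP [2]. We do not claim that ratio itself as new. Theorem 3 attains it with one inequality per link, for uniform power and with no noise margin. The difficulty is that one sender can cause total affectance $\Omega(\log n)$ within a feasible set [11], so the usual inductive argument [15] multiplies two logarithms. We avoid this using a theorem of Frazier, Nazarov, and Verbitsky [8] from potential theory.

The closest work in spirit is by Halldórsson and Tonoyan [12, 13], who ask how well conflict graphs defined by pairwise rules represent physical interference. They obtain $\Theta(\log^*\Delta)$ with power control and a lower bound of $\Omega(\log\Delta/\log\log\Delta)$ with uniform power. Hierarchical placements are used against specific algorithms in [11, 14]. Our networks are also hierarchical; the new step is to hide a hard demand in them from an arbitrary list of inequalities. LP size lower bounds that allow auxiliary variables are known for problems on general graphs [3, 4].

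## 3 Linear Descriptions for Bounded Spread

We start with three lemmas used by both of our upper bounds. Let $d(e,f)=|r_e-r_f|$. *Class $i$* consists of the links with $2^i\le\rho_e<2^{i+1}$.

**Definition 3:** (Close Links; Weights.) Links $e$ and $f$ are *close* if $d(e,f)\le2\max(\rho_e,\rho_f)$. Let $w(f,e)=1$ if they are close, and $w(f,e)=(\rho_e/d(e,f))^\gamma$ otherwise. In the latter case $|s_f-r_e|\ge d(e,f)/2$, and hence $a(f,e)\le2^\gamma w(f,e)$. □

**Lemma 1:** For a feasible set $S$, a point $p$, and $\tau\ge1$, at most $(4\tau)^\gamma$ links $f\in S$ satisfy $|r_f-p|\le\tau\rho_f$.

*Proof:* Among these links, let $e$ have the largest radius. Every other one has its sender within $2\tau\rho_e+\rho_e\le3\tau\rho_e$ of $r_e$. So there are at most $(3\tau)^\gamma$ others, and $1+(3\tau)^\gamma\le(4\tau)^\gamma$. ■

Taking $\tau=2$, the following inequalities hold on $\mathcal P$:
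$$\sum_{f:\ d(e,f)\le2\rho_f}x_f\ \le\ 8^\gamma\qquad\forall e\in E. \tag{2}$$

**Lemma 2:** Let $x\ge0$ satisfy Equation 2. For every link $e$, class $i$, and $R\ge2^i$,
$$\sum_{f\text{ in class }i}x_f\,\max(R,d(e,f))^{-\gamma}=O(4^{-i}R^{2-\gamma}).$$

*Proof:* The class-$i$ links with receivers in a square of side $2^i$ have total $x$-value at most $8^\gamma$, by Equation 2 applied to any one of them. So those within distance $2^jR$ of $r_e$ have total value $O(4^{j-i}R^2)$. The sum is therefore $\sum_{j\ge0}O(4^{j-i}R^2(2^jR)^{-\gamma})$, which is a convergent geometric series since $\gamma>2$. ■

The next lemma is a standard sample-and-delete argument (see, e.g., [6, 15]).

**Lemma 3:** Let $S$ be a random set of links with $\Pr[e\in S]=z_e$, and let $\Lambda\ge1$. Suppose that $\mathbf E\big[\sum_{f\in S\setminus\{e\}}w(f,e)\mid e\in S\big]\le\Lambda$ whenever $z_e>0$. Then $\chi(z)\le2^{\gamma+2}\Lambda$.

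*Proof:* Keep each link of $S$ independently with probability $\pi=1/(2^{\gamma+1}\Lambda)$. Then delete every kept link on which the other kept links have total weight above $2^{-\gamma}$. By Markov's inequality, a kept link survives with probability at least $1/2$. A survivor is close to no other kept link, so the affectance on it is at most 1. The survivors thus form a feasible set, and $\pi z/2\in\mathcal P$. ■

### 3.1 Description Based on Blocks of Classes

Instead of paying a constant factor for each class, we pay a constant factor for each *block* of $\nu$ consecutive classes.

**Windows and Types.** Fix a block, and rescale distances so that its radii lie in $[1,\sigma)$, where $\sigma=2^\nu$. Let $R=\lceil(2\sigma)^{\gamma/(\gamma-2)}\rceil$. Partition the plane into unit squares, and group them into $R\times R$ *windows*. The *type* of a link consists of its class and the unit square of its receiver. A window has at most $q=\nu R^2$ non-empty types.

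For two types, let $\bar w(\theta',\theta)$ be the largest $w(f,e)$ with $f$ of type $\theta'$ and $e$ of type $\theta$. Note that $\bar w\le1$ and $\bar w(\theta,\theta)=1$. Let $\Lambda=28^\gamma+8^\gamma$. A set $U$ of types of one window is *light* if $\sum_{\theta'\in U}\bar w(\theta',\theta)\le\Lambda$ for all $\theta\in U$. Singletons and subsets of light sets are light.

**Lemma 4:** If $S$ is a feasible set of links of one block and window, then its types form a light set, and each type occurs at most $\Lambda$ times in $S$.

*Proof:* Write $\theta_f$ for the type of $f$. It suffices to show that $\sum_{f\in S}\bar w(\theta_f,\theta_e)\le\Lambda$ for each $e\in S$. By Lemma 1, at most $28^\gamma$ links $f\in S$, including $e$, have $d(e,f)\le7\rho_f$.

For any other $f$, write $d=d(e,f)$. Then $|s_f-r_e|\le8d/7$. We claim that $\bar w(\theta_f,\theta_e)\le8^\gamma a(f,e)$.

- If $d\le7\rho_e$, then $a(f,e)\ge8^{-\gamma}$, and the claim follows.
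- Otherwise $d>7\max(\rho_e,\rho_f)\ge7$. Any two links of types $\theta_e$ and $\theta_f$ have receivers at distance at least $d-3>4d/7>4\max(\rho_e,\rho_f)$, so they are not close. Hence $\bar w(\theta_f,\theta_e)\le(7\rho_e/2d)^\gamma\le4^\gamma a(f,e)$.

Since $S$ is feasible, these links contribute at most $8^\gamma$ in total. ■

**Interference Constraints.** Let $X_\theta$ be the sum of $x_e$ over the links of type $\theta$. Our description consists of Equation 2 together with
$$\sum_\theta c_\theta X_\theta\ \le\ \Lambda\max_{U\text{ light}}\sum_{\theta\in U}c_\theta \tag{3}$$
for every block, every non-empty window, and every choice of coefficients $c_\theta\in\{0,1,\dots,q\}$ on the types of that window. By Lemma 4, these inequalities hold on $\mathcal P$.

**Theorem 1:** For every network with $n$ links and spread $\Delta$, and every $m\ge n^2$, there is a description of size $m$ with gap $O(1+\log\Delta/\log\log m)$. It can be constructed with $m^{O(1)}$ real operations.

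*Proof:* The above description has at most $n(1+(q+1)^q)$ inequalities, where $q=2^{O(\nu)}$. Take $\nu=\lfloor\epsilon\log\log m\rfloor$ for a small constant $\epsilon>0$. If $\nu=0$, then $n=O(1)$, and the single inequality $\sum_ex_e\le n$ suffices. Otherwise $1+(q+1)^q\le\sqrt m$. The size is then at most $m$, and the right-hand sides can be found by enumeration.

Let $x\ge0$ satisfy the description. We first show that, in each window, $X/2\Lambda$ is a convex combination of indicator vectors of light sets. Suppose not. Since their convex hull is closed downward, some $y\ge0$ has $y\cdot X>2\Lambda$ and has sum at most 1 on every light set. In particular $y_\theta\le1$. The coefficients $c_\theta=\lceil qy_\theta\rceil$ then have sum at most $2q$ on every light set, while $c\cdot X>2q\Lambda$. This violates Equation 3.

Now color the windows of each block with four colors, by the parities of their coordinates. Fix a block and a color. Independently in each of these windows, draw a light set that contains each $\theta$ with probability $X_\theta/2\Lambda$. For each type drawn, choose one link $e$ of that type with probability $x_e/X_\theta$. Thus $e$ is chosen with probability $x_e/2\Lambda$.

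Condition on $e$ being chosen. The chosen links of its own window have weight at most $\Lambda$ on $e$. Links of other windows are chosen independently of $e$ and are at distance at least $R>2\sigma$, so they are not close to $e$. By Lemma 2, their expected weight on $e$ is
$$O\Big(\sigma^\gamma R^{2-\gamma}\sum_{i\ge0}4^{-i}\Big)=O(1).$$
By Lemma 3, the restriction of $x$ to this block and color has schedule length $O(1)$. There are $O(1+\log\Delta/\nu)$ blocks, and $\chi$ is subadditive. ■

### 3.2 A Matching Lower Bound

**Overview of General Approach.** We choose a random set $H$ of links that always needs a long schedule, yet is very unlikely to be detected by any fixed inequality.

Write $c(S)=\sum_{e\in S}c_e$, and call $c\ge0$ *valid* if $c(S)\le1$ for every feasible $S$. Consider any inequality of a description. Its right-hand side is nonnegative, since $0\in\mathcal P$. Replacing its negative coefficients by zero strengthens it on $x\ge0$, and it still holds on $\mathcal P$. If the right-hand side is zero, the result is vacuous, because single links are feasible.

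Thus, for lower bounds, we may assume that a description consists of at most $m$ inequalities $c\cdot x\le1$ with $c$ valid. If $c(H)\le7$ for each of them, then the gap is at least $\chi(\mathbf 1_H)/7$.

We use Chernoff's bound in the following form. If $Y$ is a sum of independent random variables in $[0,M]$, and $y>0$ satisfies $y\ge6\,\mathbf E[Y]$, then
$$\Pr[Y\ge y]\le2^{-y/M}. \tag{4}$$

**Lemma 5:** Let $U\subseteq E$ be partitioned into bunches of $g$ links, and suppose that every set of at most $t$ links of $U$ is feasible. Form $H$ by choosing one link from each bunch, uniformly and independently. If $c$ is valid and $c(U)\le g$, then $\Pr[c(H)>7]\le2^{-6t}$.

*Proof:* The $t$ largest coefficients on $U$ sum to at most 1, so every other coefficient is at most $1/t$. These others contribute to $c(H)$ a sum of independent variables in $[0,1/t]$, with mean at most 1. Apply Equation 4 with $y=6$. ■

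**Lemma 6:** Let $H$ be partitioned into non-empty sets $H_v$, indexed by the vertices of a complete $b$-ary tree with depths $0,\dots,L-1$. For $v$ at depth $i$, give each link of $H_v$ the *price* $b^{-i}/|H_v|$. Suppose that whenever a feasible $S\subseteq H$ meets $H_v$, the links of $S$ at proper descendants of $v$ have total price at most $b^{-i}$. Then $\chi(\mathbf 1_H)\ge L/2$.

*Proof:* The total price is $L$. For a feasible $S\subseteq H$, consider the topmost vertices $v$ at which $S$ meets $H_v$. Each accounts, together with its descendants, for a price of at most $2b^{-\mathrm{depth}(v)}$. These vertices are pairwise incomparable, so $\sum_vb^{-\mathrm{depth}(v)}\le1$. Thus every feasible set has price at most 2. ■

**The Network.** Fix integers $t\ge2$ and $L\ge1$, and let $b=\lceil(4t(L+2))^\gamma\rceil$. We define *cells* of depths $0,\dots,L-1$, starting from one interval of a line.

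- A cell of depth $i$ is cut into $L+1$ equal pieces, of length $u_i$.
- The midpoints of the first $L$ pieces are the receivers of $L$ links of radius $u_i/4t$. These links form the *bunch* of the cell. Each sender lies to the right of its receiver.
- If $i<L-1$, the last piece is cut into $b$ equal cells of depth $i+1$.

The number of links and the spread are both at most $((L+1)b)^L$. The network has three properties.

1. *Any $t$ links form a feasible set.* Distinct links of depths $i$ and $j$ satisfy $d(e,f)\ge\max(u_i,u_j)/2=2t\max(\rho_e,\rho_f)$. So $|s_f-r_e|\ge d(e,f)/2\ge t\rho_e$, and $a(f,e)\le1/t$.
2. *The links of one depth form a feasible set.* Their receivers are at least $u_i$ apart, so the affectance on each is at most $2\sum_{j\ge1}(2tj)^{-\gamma}<1$.
3. *A feasible set containing a link $e$ of a cell's bunch has at most $b$ other receivers in that cell.* Each such link $f$ has $|s_f-r_e|\le(L+2)u_i$, so $a(f,e)\ge1/b$.

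**Theorem 2:** For any $P$ and $N$, and any $m\ge\Delta\ge2$, there is a network on a line, with at most $\Delta$ links and spread at most $\Delta$, in which every description of size $m$ has gap $\Omega(1+\log\Delta/\log\log m)$.

*Proof:* Let $t=\lceil\log m\rceil+1$. For $L\le t$, we have $(L+1)b\le t^C$ with a constant $C\ge1$. Take $L=\lfloor\log\Delta/(C\log t)\rfloor\le t$, so that $((L+1)b)^L\le\Delta$. If $L=0$, a single link proves the claim, as every gap is at least 1.

Otherwise, form $H$ by choosing one random link from each bunch. By Property 2, every valid $c$ has $c(E)\le L$. By Property 1, Lemma 5 applies with $g=L$. Since $m2^{-6t}<1$, some outcome satisfies $c(H)\le7$ for all inequalities of the description.

By Property 3, Lemma 6 applies to the tree of cells: at most $b$ links of depth greater than $i$ have total price at most $b^{-i}$. So $\chi(\mathbf 1_H)\ge L/2$, and the gap is at least $L/14$. ■

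For $m\ge n^2$ and $\Delta\le n$, Theorems 1 and 2 match. For $n<\Delta\le n^{O(1)}$, they match after applying Theorem 2 with spread $n$, up to a constant that depends on the exponent.

## 4 Linear Descriptions for Arbitrary Spread

The spread is not bounded in terms of $n$. With noise, it is not even bounded in terms of the ratio of link lengths. We now give bounds that do not involve it.

### 4.1 Description with One Inequality per Link

**Interference Constraints.** Let $D(e,f)=\max(d(e,f),\rho_e,\rho_f)$. In addition to Equation 2, we use
$$\sum_{f\in E}\Big(\frac{\rho_f}{D(e,f)}\Big)^\gamma x_f\ \le\ 4^\gamma(1+\ln n)\qquad\forall e\in E. \tag{5}$$
To see that this holds on $\mathcal P$, sort a feasible set by $\tau_f=\max(1,d(e,f)/\rho_f)$. By Lemma 1, its $j$th link satisfies $j\le(4\tau_f)^\gamma$. The coefficient of that link is therefore at most $\tau_f^{-\gamma}\le4^\gamma/j$.

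For each $e$, divide Equations 2 and 5 by their right-hand sides and add them. This gives one inequality per link. If $x\ge0$ satisfies these $n$ inequalities, then $x/2$ satisfies Equations 2 and 5.

**A Bound on Neumann Series.** We use the following special case of [8, Theorem 3.1]. The constant there is stated in terms of $\kappa$ and the operator norm, and the proof uses only an upper bound on that norm.

**Lemma 7 ([8]):** Let $\Omega$ be a finite set with masses $\omega_e>0$. Let $\Gamma:\Omega^2\to(0,\infty)$ be symmetric, with
$$1/\Gamma(e,f)\le\kappa\,\big(1/\Gamma(e,e')+1/\Gamma(e',f)\big)\qquad\forall e,e',f.$$
Let $(Ah)(e)=\sum_f\Gamma(e,f)\,\omega_f\,h(f)$. If $A$ has norm at most $1/2$ on $L^2(\omega)$, then $\sum_{j\ge0}A^j\mathbf 1\le\exp(C\cdot A\mathbf 1)$ pointwise, where $C$ depends only on $\kappa$. □

**Theorem 3:** For every network with $n\ge2$ links, the above $n$ inequalities form a description with gap $O(\log n)$, independent of $P$, $N$, and $\Delta$.

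*Proof:* Let $x\ge0$ satisfy Equations 2 and 5, and discard the links with $x_e=0$. We divide the remaining links into $O(\log n)$ layers, each of schedule length $O(1)$.

*The operator.* Let $\Gamma=D^{-\gamma}$ and $\omega_f=\delta x_f\rho_f^\gamma$, for a small constant $\delta>0$. Since $D$ satisfies the triangle inequality, we may take $\kappa=2^{\gamma-1}$.

Let $\mu=(\gamma-2)/2$ and $h(e)=\rho_e^{-\mu}$. By Lemma 2 with $R=\max(\rho_e,2^i)$, class $i$ contributes
$$O\big(\delta\,\rho_e^{\mu}\,2^{i(\gamma-\mu)}\,4^{-i}R^{2-\gamma}\big)=O\big(\delta\min(2^i/\rho_e,\ \rho_e/2^i)^{\mu}\big)$$
to $(Ah)(e)/h(e)$. The sum over $i$ is $O(\delta)$, so we can fix $\delta$ such that $Ah\le h/2$. The operator $A$ has nonnegative entries and is self-adjoint on $L^2(\omega)$, so its norm is at most $1/2$. Equation 5 gives $A\mathbf 1=O(\log n)$. By Lemma 7, $\sum_jA^j\mathbf 1\le n^{O(1)}$ pointwise.

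*A potential.* Define
$$(By)(e)=\delta\sum_f\Big(\frac{\rho_e}{D(e,f)}\Big)^\gamma x_f\,y_f,\qquad y=\sum_{j\ge0}B^j\mathbf 1.$$
The operator $B$ is the adjoint of $A$ for the inner product weighted by $x$. Also, $x_e\le8^\gamma$ by Equation 2. Hence
$$\sum_ex_ey_e=\sum_ex_e\sum_{j\ge0}(A^j\mathbf 1)(e)\le n^{O(1)}.$$
Thus $y$ is finite and satisfies $y=\mathbf 1+By$. It follows that $1\le y_e\le1+\delta\sum_fx_fy_f\le n^{O(1)}$.

*The layers.* Let $E_j=\{e:2^j\le y_e<2^{j+1}\}$. Only $O(\log n)$ layers are non-empty. For $e\in E_j$, the inequality $(By)(e)\le y_e$ gives
$$\sum_{f\in E_j}\Big(\frac{\rho_e}{D(e,f)}\Big)^\gamma x_f\le\frac2\delta .$$
The links with $d(e,f)\le2\rho_f$ have total $x$-value at most $8^\gamma$. Every other link satisfies $w(f,e)\le2^\gamma(\rho_e/D(e,f))^\gamma$. Therefore $\sum_{f\in E_j}w(f,e)x_f=O(1)$.

Choose each $f\in E_j$ independently with probability $x_f/8^\gamma$. By Lemma 3, the restriction of $x$ to $E_j$ has schedule length $O(1)$. ■

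### 4.2 A Nearly Matching Lower Bound

In Section 3.2, the branching factor was polynomial in $\log m$. We now reduce it to $O(\log\log m)$ by hiding the demand in two stages: we first choose a random subtree, and then random links within it.

**Realizing Trees.** Consider a rooted tree whose vertices are links, with an integer $M_e\ge1$ for each link. Call $S$ *admissible* if every $e\in S$ has at most $M_e$ proper descendants in $S$.

**Lemma 8:** The links can be placed on a line so that (i) every admissible set is feasible, and (ii) in a feasible set, every link $e$ has at most $4M_e$ proper descendants. If $N>0$, we can also ensure that every link has length at least half the range, and that nodes of different links are out of range of each other.

*Proof:* Let the tree have $n$ links, and fix $\rho_0>0$. We build the placement from the leaves up. A leaf is one link of radius $\rho_0$.

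For any other link $e$, let $\rho^*$ be the largest radius in the placements built for its children. Put these placements side by side, with gaps of $2n\rho^*$. They span an interval of some length $W$. Put $r_e$ at distance $X$ to the right of this interval, put $s_e$ to the right of $r_e$, and set $\rho_e=X/(2M_e)^{1/\gamma}$. Take $X$ so large that $X\ge2n\rho^*$, $\rho_e\ge\rho_0$, and $(X+W)^\gamma\le2X^\gamma$.

Every proper descendant $f$ of $e$ has $1/4M_e\le a(f,e)\le1/2M_e$. Every other $f\ne e$ has $|s_f-r_e|\ge2n\rho_e$, so all such links together have affectance at most $1/2$ on $e$. This gives (i) and (ii). The last claim follows from Equation 1 by taking $\rho_0$ large. ■

**The Network.** Fix integers $t\ge2$ and $L\ge1$. Let $j_0=\lceil\log t\rceil$, $g=j_0+4$, and $b=16g$. The *host tree* is the complete $12b$-ary tree with $L$ levels. A host vertex $v$ of height $h\in\{0,\dots,L-1\}$ carries a *group* $G_v$ of $n_h=gt2^h$ links. In total, there are at most $2gt(12b)^{L-1}\le t(12b)^L$ links.

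Arrange each group in a chain, and hang the chains of the children of $v$ below the last link of $G_v$. Set $M_e=2n_h$ for $e\in G_v$, and apply Lemma 8. The following sets are admissible.

- (a) Any set of at most $t$ links.
- (b) The union of the groups along a downward path, since $n_0+\dots+n_h<2n_h$.
- (c) A union of admissible sets that lie in the subtrees of pairwise incomparable host vertices.

**The Hidden Subtree.** Divide the children of each non-leaf host vertex into $b$ dozens. Mark one child in each dozen, uniformly and independently. A vertex is *hidden* if all non-root vertices on its path from the root are marked. The hidden vertices form a complete $b$-ary tree. Let $U$ be the union of their groups.

**Lemma 9:** For every valid $c$, $\Pr[c(U)>g]\le L2^{-t}$.

*Proof:* Let $F(v)$ be the largest $c(S)$ over admissible sets $S$ within the subtree of $v$. Then $F\le1$. By (c), $F(v)$ is at least the sum of $F$ over any pairwise incomparable descendants of $v$. Subtrees with $F=0$ carry only zero coefficients, and we ignore them.

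*Segments.* Let the *rank* of $v$ be $\lfloor\log(1/F(v))\rfloor$. Ranks do not decrease downward. At most one child of $v$ has the same rank as $v$, since two such children would have total $F$-value above $F(v)$. So the tree splits into maximal downward paths of equal rank, which we call *segments*.

The segments themselves form a tree. The depth of a segment in this tree is its *generation*. For a segment $J$, let $F(J)$ be the value of $F$ at its top vertex. We have:

- The groups of $J$ have total $c$-value at most $F(J)$, by (b).
- The child segments of $J$ have total $F$-value at most $F(J)$, since their top vertices are incomparable.
- A segment of generation $j$ has rank at least $j$, so $F(J)\le2^{-j}$.

Call the root segment *alive*. Call any other segment alive if its parent segment is alive and its top vertex is marked. Let $Z_j$ be the sum of $F(J)$ over the alive segments of generation $j$. Then $Z_j\le1$, and $Z_j=0$ for $j\ge L$. Every hidden vertex with $F>0$ lies in an alive segment, so $c(U)\le\sum_jZ_j$.

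*Decay.* Condition on the marks chosen by the vertices in segments of generation less than $j$. This determines the alive segments of generation $j$. Each dozen of children of a vertex in these segments contributes independently to $Z_{j+1}$, and contributes at most $2^{-j-1}$. The mean of $Z_{j+1}$ is at most $Z_j/12$. By Equation 4,
$$Z_{j+1}\le Z_j/2+t\,2^{-j-1}$$
except with probability $2^{-t}$.

So this inequality holds for all $j$, except with probability $L2^{-t}$. In that case, $Z=\sum_{j\ge j_0}Z_j$ satisfies
$$Z\le1+Z/2+t2^{-j_0}\le2+Z/2.$$
Hence $Z\le4$, and $c(U)\le j_0+4=g$. ■

**Theorem 4:** For any $P$ and $N$, and any $n\le m\le2^{\sqrt n}$, there is a network on a line with at most $n$ links in which every description of size $m$ has gap $\Omega(\log n/\log\log\log m)$. If $N>0$, the longest link is at most twice the smallest distance between two nodes.

*Proof:* We may assume that $n$ is large. Take $t=\lceil2\log m\rceil+1$ and $L=\lfloor\log(n/t)/\log(12b)\rfloor$. The above network then has at most $n$ links. Since $t=O(\sqrt n)$ and $b=O(\log\log m)$, we have $L=\Omega(\log n/\log\log\log m)$.

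Divide every group into bunches of $g$ links. Choose the hidden subtree, and then form $H$ by choosing one random link from each bunch of $U$. By Lemma 9, property (a), and Lemma 5, a fixed valid $c$ has $c(H)>7$ with probability at most $(L+1)2^{-t}<1/m$. So some outcome satisfies $c(H)\le7$ for all inequalities of the description.

We now apply Lemma 6 to the hidden subtree, with $H_v=H\cap G_v$. A vertex $v$ of depth $i$ and height $h$ has $|H_v|=t2^h$. If a feasible $S\subseteq H$ meets $H_v$, then by Lemma 8 it has at most $8n_h$ links at proper descendants of $v$. Prices decrease with depth, since $b\ge2$. So these links have total price at most
$$8gt2^h\cdot\frac{b^{-i-1}}{t2^{h-1}}=\frac{16g}{b}\,b^{-i}=b^{-i}.$$
Hence $\chi(\mathbf 1_H)\ge L/2$, and the gap is at least $L/14$. The claim about distances follows from Lemma 8. ■

## 5 JRCAS Problem with Physical Interference

We use the multi-path JRCAS problem of [1] with dynamic channel assignment. There are $K$ channels, and node $u$ has $I(u)\ge1$ interfaces. In each time slot, each channel carries a feasible set, and at most $I(u)$ active link instances touch $u$. The goal is to maximize the total rate between given source-destination pairs, with every rate at least $\psi$ times every other, for a given $\psi\in[0,1]$.

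**LP Formulation.** Let $\alpha(e)$ be the flow on $e$ divided by its capacity, summed over all channels. Given a description with solution set $Q$, maximize the total rate subject to flow conservation, the fairness constraint, and
$$\sum_{e\text{ incident on }u}\alpha(e)\le I(u)\quad\forall u,\qquad\qquad\alpha/K\in Q.$$
Averaging over slots and channels shows that every schedule satisfies these constraints.

**Near-Optimal Link Schedule.** Let $x=\alpha/K$, and let the description have gap $\phi$. Since $x/\phi\in\mathcal P$, there is a random feasible set that contains each $e$ with probability between $x_e/4\phi$ and $x_e/4$. We fill a slot by the usual contention resolution step [6].

- Draw such a set independently for each channel.
- Delete a link instance if one of its endpoints $u$ is touched by at least $I(u)$ instances drawn on other channels.

**Theorem 5:** (i) If the description has gap $\phi$, the LP optimum is at most $8\phi$ times the JRCAS optimum.

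(ii) With high probability, an $O(\min\{\log n,\ 1+\log\Delta/\log\log n\})$-approximate schedule can be found using a number of real operations polynomial in $n$, $K$, and the number of pairs.

(iii) On the networks of Theorems 2 and 4, for every description of size $m$, there is an instance with $K=1$ whose LP optimum exceeds its JRCAS optimum by the factor stated in that theorem.

*Proof:* (i) The links of one feasible set share no node, so the surviving instances obey the interface constraints. The expected number of instances drawn at $u$ is at most $I(u)/4$. By independence and Markov's inequality at both endpoints, a drawn instance survives with probability at least $1/2$. So the utilizations $\alpha/8\phi$ can be scheduled. Scaling preserves flow conservation and fairness.

(ii) Use the better of Theorem 1 with $m=n^2$ and Theorem 3, and let $\phi$ be a large enough constant times its bound. Each proof splits the links into parts. Choosing a part uniformly at random and running the sampling of that proof and of Lemma 3 produces the required random set efficiently.

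Draw $W=\Theta(n\phi K\log n)$ independent slots. By Chernoff's lower-tail bound, with high probability every link with $\alpha(e)\ge1/n$ gets at least $W\alpha(e)/16\phi$ instances. Give each remaining link $\lceil W/n\rceil$ slots of its own. The schedule has at most $3W$ slots and realizes utilizations $\Omega(\alpha/\phi)$.

(iii) Take the links of the set $H$ from the proof as the source-destination pairs, with unit capacities and $\psi=1$. The links of these networks share no nodes. The LP gives each pair the rate $1/7$, while no schedule gives every pair more than $2/L$. ■

**Dependence on Noise.** The weight-based algorithm of [1] uses one interference inequality per link. It scales the LP solution by a factor bounded in terms of $\beta$, $\gamma$, and $d_{\max}/d_{\min}$, the ratio of the longest link to the smallest node distance. When $N>0$, the scheduling step in the proof of [1, Theorem 5] fails: it compares the interference weight at a link with 1, whereas the link tolerates only $1-\beta N\ell_e^\gamma/P$. The networks of Theorem 4 have $d_{\max}/d_{\min}\le2$. By part (iii) above, the step cannot be repaired by substituting any other description of size at most $2^{\sqrt n}$.

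## 6 Conclusions

In this article, we studied how accurately $m$ linear inequalities on link utilizations can describe physical interference, for planar networks with uniform power. For polynomially bounded spread and $m\ge n^2$, the best worst-case gap is $\Theta(1+\log\Delta/\log\log m)$. For arbitrary spread and polynomial $m\ge n$, it lies between $\Omega(\log n/\log\log\log n)$ and $O(\log n)$; we have not closed this remaining factor. The lower bounds show that an LP with a constant worst-case gap must use auxiliary interference variables, inequalities chosen after the traffic is known, or superpolynomially many inequalities. The corresponding trade-off under power control is a natural next question.
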